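# A Sharp Smoothing Threshold for Directional Gaussian Smoothing in a Random Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smoothing radius at which the evolution strategy with directional Gaussian smoothing (DGS-ES) becomes scalable on the Rastrigin function when its $d$ search directions are in general position. With the coordinate directions, a constant radius $\sigma$ gives linear convergence at a rate independent of $d$. With a uniformly random orthonormal frame, we prove that such convergence holds if $\sigma/\sqrt d$ tends to a finite limit above an explicit number $s_*$. If the limit is below $s_*$, it fails for every learning rate, even at radii where the frame-averaged landscape is strongly convex. The key step is to show that an odd entrywise function of a Haar orthogonal matrix acts like a multiple of that matrix plus an independent Gaussian matrix, with no outliers. We also show that fixed-order Gauss-Hermite quadrature changes the threshold, and that redrawing the frame at each iteration lowers the required radius.

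## 1. Introduction

Directional Gaussian smoothing (Zhang et al., 2020) builds a search direction for a blackbox function by smoothing it along each of $d$ orthogonal lines. Its authors proved that DGS-ES needs a dimension-independent number of iterations on strongly convex functions. They observed the same scalability on the highly multimodal Rastrigin function, and attributed it to the near convexity of the smoothed landscape.

Their theorem holds for every orthonormal frame. Their algorithm, however, keeps the frame at or near the coordinate axes, along which the Rastrigin function separates. A blackbox optimizer cannot expect to know such axes. We therefore ask: *how much smoothing does DGS-ES need to remain scalable when its frame is in general position?*

One might guess that it suffices to remove the local minima of the frame-averaged landscape. This guess is wrong. A fixed frame leaves a non-conservative residual in the DGS-gradient, which decays more slowly in $\sigma$ than the averaged oscillation does. This residual sets the threshold. Our contributions are:

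- **A sharp threshold** (Theorem 3). For oscillation amplitude $K$, it is $\sigma=s_*\sqrt d$ with $s_*\sim K^{2/3}/\sqrt2$. In the usual units of the benchmark it is about $3.78\sqrt d$, whereas $0.44$ suffices for the coordinate frame.
- **The exact high-dimensional limit of DGS-ES** on this non-convex problem (Theorem 2). It rests on a result about entrywise functions of Haar matrices (Theorem 1).
- **Consequences for the algorithm.** Fixed-order Gauss-Hermite quadrature raises the exponent of $K$ from $2/3$ to $1$. With a fresh frame at each iteration, exponent $1/3$ suffices.

### 1.1. Related works

The closest analysis is by Tran et al. (2023), who treat a strongly convex function plus noise. Their wave-like noise models require periodic or high-frequency cross sections along every search direction, which a random rotation destroys. Their bound for quadratically diminishing noise carries a factor $\sqrt d$, and on the Rastrigin function it exceeds the gradient of the convex part at every radius. Rotated benchmarks go back to Salomon (1996), and were used to test an adaptive DGS method by Tran & Zhang (2020). Kaya & Hashemi (2026) show by example that the non-conservative mean field of a low-rank evolution strategy can repel from an optimum.

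The principle that an entrywise nonlinearity acts as a linear part plus noise is known for kernel matrices (Cheng & Singer, 2013; Fan & Montanari, 2019). Speicher & Wendel (2024) prove it for spectral distributions of symmetric orthogonally invariant ensembles. We need it jointly with the underlying Haar matrix, including operator norms of powers. Our interpolation argument is in the spirit of Brailovskaya & van Handel (2024).

Our limit process is a discrete-time form of the mean-field equation of Sompolinsky et al. (1988), with self-coupling as in Stern et al. (2014). Such limits are rigorous for independent couplings (Moynot & Samuelides, 2002). See Dudeja et al. (2023) for related universality results with less randomness.

## 2. Background

We consider the Rastrigin function
$$F(x)=\tfrac12\|x\|^2+K\sum_{j=1}^d(1-\cos x_j),\tag{1}$$
which satisfies $\frac12\|x\|^2\le F(x)\le\frac{1+K}2\|x\|^2$. For an orthogonal matrix $\Xi$ with rows $\xi_i$, the DGS-gradient and the DGS-ES iteration are
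$$\nabla_{\sigma,\Xi}[F](x)=\sum_{i=1}^d\frac{\xi_i}{\sigma}\,\mathbb E_v\big[vF(x+\sigma v\xi_i)\big],\qquad x_{t+1}=x_t-\lambda\nabla_{\sigma,\Xi}[F](x_t).\tag{2}$$
In *exact DGS*, $v$ is standard normal. In the *Gauss-Hermite (GH) estimator* with $M\ge2$ nodes, $v$ equals the node $v_m$ with probability $p_m$. In both cases $v$ is symmetric with variance one.

Unless stated otherwise, $\Xi$ is drawn once from the Haar measure on $SO(d)$. The point $x_0$ is independent of $\Xi$ and uniform on $[-r_0,r_0]^d$. The parameters $K$, $\lambda$, $M$ and $r_0\ge2\pi$ are fixed, and
$$\sigma/\sqrt d\to s\in[0,\infty)\quad\text{as }d\to\infty.$$

We write $N$ for a standard normal variable, $\tau=d^{-1}\operatorname{tr}$, and $\|\cdot\|$ for the Euclidean or operator norm. Constants do not depend on $d$. An event holds *w.h.p.* if its probability tends to one. It is *overwhelming* if its complement has probability $O(d^{-n})$ for every $n$. The notation $X\prec Y$ means that $|X|\le d^\varepsilon Y$ is overwhelming for every $\varepsilon>0$.

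Let $G$ be an independent $d\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries. We use four known results.

**(T1) Concentration** (Ledoux, 2001). In the Frobenius metric, the $t$-neighborhood of a set of pairs $(\Xi,G)$ of probability at least $1/4$ has probability at least $1-Ce^{-dt^2/C}$. Hence, if $f$ is $L$-Lipschitz on an event $\mathcal G$ of probability at least $3/4$, then
$$\mathbb P\big(\mathcal G\cap\{|f-\operatorname{med}f|>Lt\}\big)\le Ce^{-dt^2/C}.$$

**(T2)** (Bai & Yin, 1986). For fixed $k$, $\limsup_d\|G^k\|\le k+1$ almost surely.

**(T3)** (Chatterjee, 2009, Theorem 2.2). Let $f$ be a $C^2$ function of a standard Gaussian vector, with finite fourth moment. Its total variation distance to the normal law with the same mean and variance is at most $2\sqrt5\,(\mathbb E\|\nabla f\|^4\,\mathbb E\|\nabla^2f\|^4)^{1/4}/\operatorname{Var}f$.

**(T4)** (Šidák, 1967). A centered Gaussian sequence satisfies $\mathbb P(\sup_t|\eta_t|\le\delta)\ge\prod_t\mathbb P(|\eta_t|\le\delta)$.

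## 3. DGS-ES with a random frame

We compute the DGS-gradient in §3.1 and study its random part in §3.2. The high-dimensional limit of the algorithm is derived in §3.3, and the threshold is proved in §3.4.

### 3.1. The DGS-gradient operator

Let $\phi_s(z)=s^{-1}\mathbb E_v[v\sin(svz)]$, with $\phi_0(z)=z$, and define
$$a(s)=\mathbb E[N\phi_s(N)],\qquad\psi_s(z)=\phi_s(z)-a(s)z,\qquad b(s)=\big(\mathbb E\,\psi_s(N)^2\big)^{1/2}.$$
Write $a_d,b_d,\psi$ for their values at $\sigma/\sqrt d$. Substituting (1) into (2) and expanding the cosines gives
$$\nabla_{\sigma,\Xi}[F](x)=x+K(a_dI+W)\sin x,\qquad W=\Xi^\top\Psi,\qquad\Psi_{ij}=\frac{\psi(\sqrt d\,\Xi_{ij})}{\sqrt d},\tag{3}$$
where $\sin$ acts coordinatewise. For exact DGS, $\phi_s(z)=ze^{-s^2z^2/2}$, so
$$a=(1+s^2)^{-3/2},\qquad b^2=(1+2s^2)^{-3/2}-(1+s^2)^{-3}.\tag{4}$$

Let $c_0=1/\max_{x>0}(-\sin x/x)=4.603\ldots$. This is the smallest $c>0$ for which $x+c\sin x$ has a nonzero root. Define $\bar s$ by $Ka(\bar s)=c_0$.

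**Lemma 1.** *Let $K\ge100$ for exact DGS, and let $K\ge K_0(M)$ be sufficiently large for the GH estimator. On $[\bar s,\infty)$, we have $b>2a$, the function $b-a$ is strictly decreasing, and*
$$K\big(b(s_*)-a(s_*)\big)=1\tag{5}$$
*has a unique solution $s_*>\bar s$. As $K\to\infty$, $s_*\sim K^{2/3}/\sqrt2$ for exact DGS, and $s_*\sim K(\sum_mp_m^2v_m^2)^{1/2}$ for the GH estimator.*

**Proof.** For exact DGS put $p=1+s^2$. If $s\ge\bar s$, then
$$1+b^2/a^2\ge(p/2)^{3/2}\ge2^{-3/2}K/c_0>7.6.$$
Thus $b>2.5a$, and $2b\,\frac{d}{dp}(b-a)\le\frac3{2p}(a^2+2ab-b^2)<0$.

For the GH estimator,
$$a=\sum_mp_mv_m^2e^{-s^2v_m^2/2},\qquad a^2+b^2=s^{-2}\sum_{m,n}p_mp_nv_mv_ne^{-s^2(v_m-v_n)^2/2}.$$
So $a$ and $b-s^{-1}(\sum p_m^2v_m^2)^{1/2}$ decay exponentially, as do their derivatives. Since $\bar s\to\infty$ with $K$, the first two claims follow.

In both cases $K(b-a)$ exceeds $c_0>1$ at $\bar s$ and decreases to zero. This gives (5), and the asymptotics follow from those of $b$. ∎

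### 3.2. The coupling matrix

This subsection uses only the following facts: $\psi$ is odd and $C^2$, the derivatives $\psi',\psi''$ are bounded uniformly in $d$, $\mathbb E[N\psi(N)]=0$, and $\mathbb E\psi(N)^2=b_d^2\to b^2$.

Put $Z=\sqrt d\,\Xi$. For a function $\theta$, let $[\theta]$ be the matrix with entries $\theta(Z_{ij})-\mathbb E\theta(N)$.

**Lemma 2.** *If $\theta$ is $O(1)$-Lipschitz, then $\|[\theta]\|\le C\sqrt d$ is overwhelming, and all row and column sums of $[\theta]$ are $\prec\sqrt d$.*

**Proof.** Each $Z_{ij}$ has the law of $\sqrt d\,g_1/\|g\|$ for a standard Gaussian vector $g$. Comparing it with $g_1$ shows that the entries of $[\theta]$ have mean $O(d^{-1/2})$. For unit vectors $u,u'$, the form $u^\top[\theta]u'$ therefore has mean $O(\sqrt d)$, and it is $O(\sqrt d)$-Lipschitz in $\Xi$. Apply (T1) with $t$ a large constant, and take a union bound over $1/4$-nets. A row or column sum has mean $O(\sqrt d)$ and is $O(d)$-Lipschitz, so (T1) also gives the second claim. ∎

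It follows that
$$\mathcal G=\big\{\max_{ij}|\Xi_{ij}|\le d^{-1/2}\log d,\ \ \|\Psi\|\le C,\ \ \|G\|\le C\big\}$$
is overwhelming. All functions below are bounded by polynomials in $d$ and $\|G\|$. Complements of overwhelming events are thus negligible in expectations.

We now show that $\Psi$ obeys approximately the same integration by parts formula as $\Gamma=b_dG$. Let $R(\Xi,G)$ be a matrix function whose differential is a sum of boundedly many terms
$$A\dot\Theta B\quad\text{or}\quad A\dot\Theta^\top B,\qquad\Theta\in\{\Xi,\Psi,\Gamma\},$$
where $R,A,B$ have norm $O(1)$ on $\mathcal G$.

In $\operatorname{tr}(\Psi A\dot\Theta B)$ and $\operatorname{tr}(\Psi A\dot\Theta^\top B)$, each index of $A$ and $B$ is paired with a row index or a column index of $\Psi$ or $\Theta$. Call $A$ or $B$ *regular* if:

- it is $O(1)$-Lipschitz on $\mathcal G$ in the Frobenius norm; and
- it transforms according to these index types under $(\Xi,G)\mapsto(O\Xi O',OGO')$, for signed permutation matrices $O,O'\in SO(d)$.

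**Lemma 3.** *For $\Theta_0\in\{\Psi,\Gamma\}$,*
$$\mathbb E\operatorname{tr}(\Theta_0R)=\frac{b_d^2}{d}\sum_{\text{terms }A\dot\Theta_0^\top B}\mathbb E[\operatorname{tr}A\operatorname{tr}B]+O\big(d^{-1/3}(1+\mathbb Er)\big)\tag{6}$$
*in each of the following cases:*

*i) $r=d$;*

*ii) all $A,B$ are regular, and the random variable $r$ bounds both $\operatorname{rank}R$ and, in every term, $\min(\operatorname{rank}A,\operatorname{rank}B)$.*

**Proof.** Define $h(z)=\int_0^1\mathbb E\psi'(\vartheta z+\sqrt{1-\vartheta^2}N)\,d\vartheta$. This function is even, bounded and Lipschitz, and it solves Stein's equation $zh-h'=\psi$. Gaussian integration by parts gives
$$\mathbb Eh(N)=0,\qquad\mathbb E[h(N)\psi'(N)]=b_d^2.\tag{7}$$
Put $H=[h]$, so that $H_{ij}=h(Z_{ij})$.

Haar measure is preserved by the vector field $\sum_l(\Xi_{kl}\partial_{il}-\Xi_{il}\partial_{kl})$, which rotates rows $i$ and $k$. Applying this field to $\Xi_{kj}f$ and summing over $k\ne i$ yields
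$$(d-1)\,\mathbb E[\Xi_{ij}f]=\mathbb E[\mathcal D_{ij}f],\qquad\mathcal D_{ij}=\partial_{ij}-\sum_{k,l}\Xi_{il}\Xi_{kj}\partial_{kl}.$$
Take $f=H_{ij}R_{ji}$ and sum over $i,j$. By Stein's equation,
$$d\,\mathbb E\operatorname{tr}(\Psi R)=\mathbb E\sum_{i,j}H_{ij}\mathcal D_{ij}R_{ji}+\mathbb E\operatorname{tr}(\Delta R),$$
where $\Delta_{ij}=\Xi_{ij}H_{ij}-\sqrt d\,\Xi_{ij}^2h'(Z_{ij})$. Since $\|\Delta\|_F\prec\sqrt d$, we have $\operatorname{tr}(\Delta R)\prec r\sqrt d$.

Let $\theta(z)=z$ if $\Theta=\Xi$, let $\theta=\psi$ if $\Theta=\Psi$, and put $T_{kl}=\theta'(Z_{kl})$. A term $A\dot\Theta^\top B$ contributes $\mathbb E[h(N)\theta'(N)]\operatorname{tr}A\operatorname{tr}B+E_1-E_2$ to the sum. A term $A\dot\Theta B$ contributes $E_3-E_4$. Here
$$E_1=\sum_{ij}[h\theta']_{ij}A_{jj}B_{ii},\qquad E_2=\sum_{ijkl}H_{ij}T_{kl}\Xi_{il}\Xi_{kj}A_{jl}B_{ki},$$
$$E_3=\sum_{ij}H_{ij}T_{ij}A_{ji}B_{ji},\qquad E_4=\sum_{ijkl}H_{ij}T_{kl}\Xi_{il}\Xi_{kj}A_{jk}B_{li}.$$
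By (7), it remains to show that each $E_n\prec r\sqrt d$.

*Case i).* Lemma 2 gives $E_1\prec d^{3/2}$, and Cauchy-Schwarz gives $E_3\prec d$. For fixed $k,l$, the sum over $i,j$ in $E_2$ or $E_4$ is a bilinear form in $H$. It is at most $C\|H\|\max_{ij}\Xi_{ij}^2\prec d^{-1/2}$. Summing over $k,l$ gives $d^{3/2}$.

*Case ii).* Exchanging rows and columns exchanges the roles of $A$ and $B$. So it suffices to bound the errors by $\sqrt d\operatorname{rank}A$. Write each $E_n$ as the entrywise pairing of $A$ with a matrix $\Lambda$. The trace norm of $A$ is $O(\operatorname{rank}A)$, so we need $\|\Lambda\|\prec\sqrt d$.

- For $E_1$, the entries $B_{ii}$ have a common law. By (T1), they differ from a common bounded constant by $\prec d^{-1/2}$. The column sum bound of Lemma 2 then gives $\Lambda_{jj}=\sum_i[h\theta']_{ij}B_{ii}\prec\sqrt d$, and $\Lambda$ is diagonal.

- For $E_2$, we have $\Lambda_{jl}=\sum_{ik}(\Xi_{kj}T_{kl})B_{ki}(H_{ij}\Xi_{il})$. On $\mathcal G$, the two bracketed vectors have bounded norm and are $O(\log d)$-Lipschitz. So $\Lambda_{jl}$ is bounded and $O(\log d)$-Lipschitz. If $j\ne l$, flipping the signs of column $j$ and of a third column preserves $H,T,B$ and reverses $\Lambda_{jl}$. Hence $\Lambda_{jl}\prec d^{-1/2}$ by (T1), and $\|\Lambda\|_F\prec\sqrt d$.

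- For $E_3$, we have $\|\Lambda\|_F\le C\|B\|_F\prec\sqrt d$.

- For $E_4$, we have $\Lambda_{jk}=\Xi_{kj}(H^\top V)_{jk}$ with $V_{ik}=\sum_l\Xi_{il}T_{kl}B_{li}$. The entries of $V$ are bounded and $O(\log d)$-Lipschitz on $\mathcal G$, and those off the diagonal have a common law. Thus $V=\bar v\mathbf 1\mathbf 1^\top+V'$ with $\bar v=O(1)$ and $\|V'\|_F\prec\sqrt d$. The first part contributes $\bar v\operatorname{diag}(H^\top\mathbf 1)\Xi^\top$, whose norm is $\prec\sqrt d$. The second contributes a matrix of Frobenius norm at most $\max|\Xi_{kj}|\,\|H\|\,\|V'\|_F\prec\sqrt d$.

For $\Theta_0=\Gamma$, Gaussian integration by parts produces the main term of (6) and errors of type $E_3$ only. ∎

A *word of length $k\ge0$* is a product $D_0WD_1\cdots WD_k$ with diagonal factors $\|D_j\|\le1$.

**Theorem 1** (Entrywise functions of a Haar matrix). *For every $k\ge1$ and $\delta>0$ there is $\varepsilon>0$ such that, w.h.p.:*

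*i) $\|W^k\|\le(k+1)b^k+\delta$;*

*ii) every principal submatrix of $W^k$ of size at most $\varepsilon d$ has norm at most $\delta$;*

*iii) simultaneously for all words $P,Q$ of length at most $k$,*
$$\frac1d\sum_{i,j}(WP)_{ij}^4\le\delta,\qquad\frac1d\sum_i\big|(WPQ^\top W^\top)_{ii}-b^2\tau(PQ^\top)\big|\le\delta.$$

**Proof.** *i)* For $\alpha\in[0,\pi/2]$ put
$$\Psi_\alpha=\Psi\cos\alpha+\Gamma\sin\alpha,\qquad W_\alpha=\Xi^\top\Psi_\alpha,\qquad Y=W_\alpha^k(W_\alpha^k)^\top.$$
Let $n_\alpha(\ell)$ count the eigenvalues of $Y$ above $\ell$. Fix $\ell'>\ell>(k+1)^2b^{2k}$. Since $W_{\pi/2}$ has the law of $b_dG$, (T1) and (T2) give $\mathbb En_{\pi/2}(\ell)=o(1)$.

Choose a smooth nondecreasing $f$ that rises from $0$ to $1$ on a compact subinterval of $(\ell,\ell')$. Choose $\chi\in C_c^\infty(\ell,\infty)$ with $\chi f'=f'$. Then
$$\frac{d}{d\alpha}\operatorname{tr}f(Y)=\operatorname{tr}\big((\Gamma\cos\alpha-\Psi\sin\alpha)R\big),\qquad R=2\sum_{j<k}W_\alpha^{k-1-j}(W_\alpha^k)^\top\chi(Y)f'(Y)W_\alpha^j\,\Xi^\top.$$
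When $R$ is differentiated by the product rule, at least one of $\chi(Y)$ and $f'(Y)$ remains intact. The rank condition of Lemma 3 ii) therefore holds with $r=k\,n_\alpha(\ell)$.

For $\varphi\in\{\chi,f'\}$, write $\varphi(y)=\int\hat\varphi(p)e^{ipy}dp$. The differential of $\varphi(Y)$ is
$$\int ip\,\hat\varphi(p)\int_0^1e^{i\vartheta pY}\,\dot Y\,e^{i(1-\vartheta)pY}\,d\vartheta\,dp.$$
All resulting factors $A,B$ are regular after division by $1+|p|$. The proof of Lemma 3 estimates each term separately and applies to complex factors. Since $\hat\varphi$ decays rapidly, those estimates can be integrated.

The matrix $R$ depends on $\Psi$ and $\Gamma$ only through $\Psi_\alpha$. So the two main terms from (6) agree except for the factors $\cos\alpha\sin\alpha$ and $-\sin\alpha\cos\alpha$, and they cancel. Integrating in $\alpha$ gives
$$\sup_\alpha\mathbb En_\alpha(\ell')\le o(1)+Cd^{-1/3}\sup_\alpha\mathbb En_\alpha(\ell).$$
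Start from $n_\alpha\le d$ and apply this inequality four times with increasing levels. We obtain $\mathbb En_0(\ell)\to0$ for every $\ell>(k+1)^2b^{2k}$, which proves i).

*iii)* First let all diagonal factors be deterministic. If $R$ is a product of such factors and copies of $W,W^\top$, Lemma 3 i) applied to $R\Xi^\top$ gives
$$\mathbb E\tau(WR)=b^2\sum_{R=AW^\top B}\mathbb E[\tau(A)\tau(B)]+o(1).\tag{8}$$
In particular, $\mathbb E\tau(P)=o(1)$ for every word of positive length. By (T1), $\tau(P)\to0$ in $L^2$.

Now take $R=PQ^\top W^\top D$, with $D$ a diagonal contraction. Only the splitting with $B=D$ survives in (8), because in the others $B^\top$ is a word of positive length. Also, column sign flips show that the off-diagonal entries of $WP$ have symmetric laws, so they are $\prec d^{-1/2}$. Hence the three functions
$$\tau(DWP),\qquad\tau(DWPQ^\top W^\top)-b^2\tau(D)\tau(PQ^\top),\qquad\Big(\frac1d\sum_{i\ne j}(WP)_{ij}^4\Big)^{1/4}$$
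have medians $o(1)$, uniformly in the diagonal factors.

On $\mathcal G$ these functions are $O(d^{-1/4})$-Lipschitz in $\Xi$. A deviation of fixed size on $\mathcal G$ thus has probability at most $Ce^{-d^{3/2}/C}$. They are also $O(1)$-Lipschitz in the operator norms of the diagonal factors, which admit nets of size $e^{O(d)}$. A union bound makes all three uniformly small w.h.p. Choosing $D$ to be the appropriate matrix of signs, and using that $(WP)_{ii}$ is bounded, proves iii).

*ii)* By signed permutation symmetry and (8), $\mathbb EW^k=o(1)I$. For unit vectors $u,u'$, the form $u^\top W^ku'$ is $O(1)$-Lipschitz on $\mathcal G$. So its absolute value exceeds $\delta/2$ on $\mathcal G$ with probability at most $Ce^{-d\delta^2/C}$. Take a union bound over all supports of size $\lfloor\varepsilon d\rfloor$ and over $1/4$-nets on each. There are at most $\binom d{\lfloor\varepsilon d\rfloor}9^{2\varepsilon d}$ events, so a small $\varepsilon$ suffices. ∎

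### 3.3. The high-dimensional limit of the DGS-ES algorithm

From now on we absorb $(a_d-a(s))I=o(1)I$ into $W$, which does not affect Theorem 1. Set
$$c=Ka(s),\qquad\gamma=Kb(s),\qquad\rho=1-\lambda(1+c).$$
Let $X_0$ be uniform on $[-r_0,r_0]$, and define
$$X_{t+1}=X_t-\lambda(X_t+c\sin X_t+\gamma\eta_t),\qquad\mathbb E[\eta_t\eta_r]=\mathbb E[\sin X_t\sin X_r],\tag{9}$$
where $(\eta_t)$ is a centered Gaussian sequence independent of $X_0$. These equations determine the law recursively. Write $m_t=\mathbb EX_t^2$.

**Theorem 2** (Limit dynamics). *For every fixed $t$, $\|x_t\|^2/d\to m_t$ in probability.*

**Proof.** By Theorem 1, we may condition on a sequence of matrices $W$ of bounded norm for which the quantities in part iii) tend to zero for each $k$. Write $x_0=\kappa(g)$ coordinatewise, with $g$ standard Gaussian and $\kappa(z)=r_0\operatorname{erf}(z/\sqrt2)$.

Put $u_t=\sin x_t$ and $y_t=Wu_t$. The vectors $x_t,u_t,y_t$ are odd in $g$, hence centered. The Jacobian $J_t(g)$ of $u_t$ is a linear combination of boundedly many words with bounded coefficients, and so is that of $x_t$.

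Let $g^\vartheta=\vartheta g+\sqrt{1-\vartheta^2}g'$, with $g'$ an independent copy of $g$. The Gaussian covariance identity gives
$$\mathbb E[y_{t,i}y_{r,i}]=\int_0^1\mathbb E\big(WJ_t(g)J_r(g^\vartheta)^\top W^\top\big)_{ii}\,d\vartheta,\qquad\frac{\mathbb E\langle u_t,u_r\rangle}d=\int_0^1\mathbb E\,\tau\big(J_t(g)J_r(g^\vartheta)^\top\big)\,d\vartheta.$$
Moreover, $\mathbb E[y_{t,i}g_i]=\mathbb E(WJ_t)_{ii}$. By Theorem 1 iii), for all but $o(d)$ indices $i$,
$$\mathbb E[y_{t,i}y_{r,i}]=b^2\,\mathbb E\langle u_t,u_r\rangle/d+o(1),\qquad\mathbb E[y_{t,i}g_i]=o(1).\tag{10}$$

The only nonlinear operations are the coordinatewise maps $\kappa$ and $\sin$. By the chain rule, $\nabla^2y_{t,i}$ is a bounded linear combination of matrices $Q^\top\operatorname{diag}((WP)_{i\cdot})\,Q'$, where the words $P,Q,Q'$ do not depend on $i$. Theorem 1 iii) therefore gives
$$\frac1d\sum_i\mathbb E\|\nabla^2y_{t,i}\|^4\to0.$$
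The gradients are bounded. By (T3), any fixed linear combination of $g_i,y_{0,i},\ldots,y_{t,i}$ is asymptotically normal for all but $o(d)$ indices. If its variance tends to zero, we use Chebyshev's inequality instead.

Let $\iota$ be a uniformly random index. Suppose that $(x_{0,\iota},\ldots,x_{t,\iota})$ converges in law to $(X_0,\ldots,X_t)$, as it does for $t=0$. Then (10) and the Cramér-Wold theorem give
$$(x_{0,\iota},y_{0,\iota},\ldots,y_{t,\iota})\Rightarrow(X_0,b\eta_0,\ldots,b\eta_t).$$
By (2) and (3), the hypothesis extends to time $t+1$.

Each $x_{t,i}$ is centered and $O(1)$-Lipschitz in $g$, hence uniformly subgaussian. So $\mathbb E\|x_t\|^2/d\to m_t$. Finally, $\|x_t\|/\sqrt d$ is $O(d^{-1/2})$-Lipschitz in $g$, and therefore concentrates. ∎

### 3.4. Theoretical results on scalability

We first describe the long-time behavior of (9).

**Lemma 4.**

*i) If $c<1$, $\gamma<1+c$ and $\lambda(1+c)\le1$, then $m_t\to0$.*

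*ii) If $\gamma>\max(1+c,2c)$, then $m_t\not\to0$, whatever the value of $\lambda>0$.*

*iii) If $c>c_0$ and $\lambda(1+c)\le2$, then $\limsup_tm_t\log t>0$.*

*iv) If $\lambda(1+c)>2$, then $\sum_tm_t=\infty$.*

**Proof.** Let $U(x)=x^2/2+c(1-\cos x)$ and $\mathcal T(x)=x-\lambda U'(x)$.

*i)* We have $|U'(x)|\ge(1+c)|\sin x|$. This is clear when $x\sin x\ge0$. Otherwise $|x|>\pi$, so $|U'(x)|>\pi-1>1+c$. Since $U''\le1/\lambda$ and $\mathbb E\eta_t^2=\mathbb E\sin^2X_t$,
$$\mathbb EU(X_{t+1})\le\mathbb E\Big[U(X_t)-\frac\lambda2U'(X_t)^2+\frac\lambda2\gamma^2\eta_t^2\Big]\le\mathbb EU(X_t)-\frac\lambda2\Big(1-\frac{\gamma^2}{(1+c)^2}\Big)\mathbb EU'(X_t)^2.$$
Strong convexity gives $U'^2\ge2(1-c)U$. Hence $m_t\le2\mathbb EU(X_t)\to0$.

*ii)* Suppose that $m_t\to0$, and put $u_t=\sin X_t$. By Gaussian integration by parts, the orthogonal projection of $u_t$ onto the closed linear span of $(\eta_r)$ is $\sum_{r<t}\mathcal R_{tr}\eta_r$, where
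$$\mathcal R_{tr}=-\lambda\gamma\,\mathbb E\Big[\cos X_t\prod_{r<l<t}\mathcal T'(X_l)\Big].$$

Let $\omega=\max(1,|1-\lambda|+\lambda c)$, so that $|\mathcal T'|\le\omega$. The hypothesis gives $|\rho|+\lambda\gamma>\omega$. Fix $w$ strictly between these two numbers. Let $\mathcal B$ be the space of real sequences with norm $\sum_t|\ell_t|w^t$. Then $(\mathcal R\ell)_r=\sum_{t>r}\ell_t\mathcal R_{tr}$ defines a bounded operator on $\mathcal B$. Projection and the covariance identity in (9) give
$$\Big\|\sum_t\ell_tu_t\Big\|_{L^2}\ge\Big\|\sum_r(\mathcal R\ell)_r\eta_r\Big\|_{L^2}=\Big\|\sum_r(\mathcal R\ell)_ru_r\Big\|_{L^2}.\tag{11}$$

We claim that $\mathcal R$ has an eigenvalue of modulus greater than one. Let $\mathcal R^0$ be the operator with kernel $-\lambda\gamma\rho^{t-r-1}$. Since $m_t\to0$, dominated convergence gives
$$\sum_{r<t}|\mathcal R_{tr}-\mathcal R^0_{tr}|\,w^{r-t}\to0\quad\text{as }t\to\infty.$$
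So $\mathcal R-\mathcal R^0$ is a norm limit of finite-rank operators, hence compact.

Let $\Sigma$ and $\Sigma'$ be the backward and forward shifts on $\mathcal B$. They have norms $1/w$ and $w$, and $\Sigma\Sigma'=I$. For $y\ne0$,
$$y-\mathcal R^0=y\,\Sigma\,(\Sigma'-\beta)(I-\rho\Sigma)^{-1},\qquad\beta=\rho-\lambda\gamma/y.$$
Choose a real $y$ with $|y|>1$ and $|\beta|>w$. The last two factors are then invertible, and $\Sigma$ has Fredholm index one. Compact perturbations preserve the index, so $\mathcal R\ell=y\ell$ for some nonzero $\ell\in\mathcal B$. By (11), $\sum_t\ell_tu_t=0$ almost surely.

However, $(X_0,\ldots,X_n)$ has a positive density on $(-r_0,r_0)\times\mathbb R^n$ for every $n$. Indeed, this property makes $u_0,\ldots,u_n$ linearly independent. Then $(\eta_0,\ldots,\eta_n)$ is nondegenerate, and (9) gives the property for $n+1$. For large $n$ it follows that, with positive probability,
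$$\sum_{t\le n}\ell_tu_t>\frac12\sum_{t\le n}|\ell_t|>\sum_{t>n}|\ell_t|.$$
Since $|u_t|\le1$, this is a contradiction.

*iii)* The function $U'$ is strictly convex on $(\pi,2\pi)$, positive at the endpoints, and negative somewhere inside. At its larger zero, $0<U''<1+c$, so $|\mathcal T'|<1$. Hence there are an interval $J\subset(\pi,2\pi)$ and $\delta>0$ such that $X_t\in J$ and $|\eta_t|\le\delta$ imply $X_{t+1}\in J$.

Suppose that $m_t=o(1/\log t)$. Since $\mathbb E\eta_t^2\le m_t$, we have $\sum_t\mathbb P(|\eta_t|>\delta)<\infty$. By (T4),
$$\inf_tm_t\ge\pi^2\,\mathbb P(X_0\in J)\prod_t\mathbb P(|\eta_t|\le\delta)>0,$$
which is a contradiction.

*iv)* If $\sum m_t<\infty$, then $X_t\to0$ almost surely. Condition on $(\eta_t)$. Since $|\mathcal T'(0)|>1$, the map $\mathcal T$ is uniformly expanding on an interval around zero. For each $n$, at most one value of $X_n$ gives an orbit that stays in this interval from time $n$ on. The nonconstant analytic map $\mathcal T$ has countable fibers. So only countably many values of $X_0$ lead to $X_t\to0$, which is a contradiction. ∎

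Theorem 2 only covers bounded times. To obtain exact convergence, we show that the basin of the global minimizer contains a ball of radius proportional to $\sqrt d$.

**Lemma 5.** *Under the assumptions of Lemma 4 i), there are $n$ and $\varepsilon>0$ such that, w.h.p., every orbit of (2) with $\|x_0\|\le\varepsilon\sqrt d$ satisfies $\|x_n\|\le\|x_0\|/2$.*

**Proof.** Put $L=\rho I-\lambda KW$ and $e_t=x_t-\sin x_t$. The iteration becomes
$$x_{t+1}=Lx_t+\lambda(cI+KW)e_t.$$
Fix $q<1$ larger than both $\rho+\lambda\gamma$ and $\rho+2\lambda c$. We will choose $n$, then $\delta<1$, then $\varepsilon$. Constants $C$ do not depend on these choices.

Since $\rho\ge0$, Theorem 1 i) and the binomial formula give, w.h.p.,
$$\|L^t\|\le(t+1)(\rho+\lambda\gamma)^t+q^t\le Cq^t\qquad(t\le n).$$
Let $\Pi$ project onto the coordinates $i$ with $\max_{t\le n}|x_{t,i}|>\delta$. Since $\|x_t\|\le C^t\|x_0\|$, there are $O_n(\varepsilon^2d/\delta^2)$ of them. For small $\varepsilon$, Theorem 1 ii) gives
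$$\Pi L^j(cI+KW)\Pi=c\rho^j\Pi+O_n(\delta)\qquad(j<n).$$
On the other coordinates, $|e_{t,i}|\le\delta|x_{t,i}|$. Thus
$$x_t=L^tx_0+\lambda\sum_{r<t}L^{t-1-r}(cI+KW)\Pi e_r+O_n(\delta)\|x_0\|.\tag{12}$$

Set $z_t=\|\Pi x_t\|/\|x_0\|$ and $\zeta_t=\sum_{r<t}\rho^{t-1-r}z_r$. Take $\delta$ so small that the errors $O_n(\delta)$ are at most $q^n$. Apply $\Pi$ to (12) and use $|e_{r,i}|\le2|x_{r,i}|$ to get
$$z_t\le Cq^t+2\lambda c\,\zeta_t,\qquad\zeta_{t+1}=\rho\zeta_t+z_t\le(\rho+2\lambda c)\zeta_t+Cq^t.$$
Hence $\zeta_t,z_t\le Cq^t$ for $t\le n$. Now (12) gives $\|x_n\|\le C(n+1)q^n\|x_0\|$, and a large $n$ finishes the proof. ∎

We can now answer the question of §1. Consider the event
$$\mathcal L(C,q)=\{F(x_t)\le Cq^tF(x_0)\ \text{ for all }t\ge0\}.$$

**Theorem 3** (Sharp threshold for DGS-ES). *Let $K$ and $s_*$ be as in Lemma 1, and let $\sigma/\sqrt d\to s\in[0,\infty)$.*

*i) If $s>s_*$ and $0<\lambda\le1/(1+Ka(s))$, there are $C$ and $q<1$, independent of $d$, such that $\mathbb P(\mathcal L(C,q))\to1$.*

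*ii) If $s<s_*$, then $\mathbb P(\mathcal L(C,q))\to0$ for all $\lambda>0$, $C>0$ and $q\in(0,1)$. If also $\lambda\le2/(1+Ka(s))$, the same holds with $Cq^t$ replaced by any sequence that is $o(1/\log t)$.*

**Proof.** If $s>s_*$, Lemma 1 gives $2c<\gamma<1+c$, so $c<1$. Take $n,\varepsilon$ from Lemma 5. By Lemma 4 i), there is $t_0$ with $m_{t_0}<\varepsilon^2$. By Theorem 2, $\|x_{t_0}\|\le\varepsilon\sqrt d$ w.h.p. From then on, Lemma 5 halves the norm every $n$ steps. Each step multiplies the norm by at most a constant, and $F(x)$ is comparable to $\|x\|^2$. This proves i).

If $\bar s\le s<s_*$, Lemma 1 gives $\gamma>\max(1+c,2c)$, and Lemma 4 ii) applies. If $s<\bar s$, then $c>c_0$, and Lemma 4 iii) or iv) applies. In each case, $m_t$ is not bounded by a constant multiple of the proposed rate. We have $F(x_0)=O(d)$ and $F(x_t)\ge\|x_t\|^2/2$. So Theorem 2 shows that the proposed bound fails w.h.p. at some fixed $t$. ∎

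Part ii) covers every radius $\sigma=o(\sqrt d)$. We close this section with a comparison to two other ways of choosing the frame.

**Proposition 1.** *In each of the following cases, for sufficiently small $\lambda$ there is $q<1$ such that $\mathbb E\|x_t\|^2\le q^t\,\mathbb E\|x_0\|^2$ for all $t$ and all large $d$:*

*i) exact DGS with $\Xi=I$ and a constant $\sigma$ satisfying $Ke^{-\sigma^2/2}<c_0$;*

*ii) an independent Haar frame at each iteration, with $s>\bar s$.*

**Proof.** For $0\le c<c_0$ and $\lambda(1+c)\le1$, the definition of $c_0$ gives
$$|x-\lambda(x+c\sin x)|\le\big(1-\lambda(1-c/c_0)\big)|x|.$$
In case i), the DGS-gradient is $x+Ke^{-\sigma^2/2}\sin x$, and the claim follows. In case ii), $\mathbb EW=o(1)I$ and $\mathbb E\|W\|^2\le C$ by §3.2. Therefore
$$\mathbb E\big[\|x_{t+1}\|^2\mid x_t\big]\le\big[(1-\lambda(1-c/c_0))^2+C\lambda^2K^2+o(1)\big]\|x_t\|^2.$$
The bracket is bounded below one for small $\lambda$ and large $d$. ∎

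## 4. The standard benchmark

The usual Rastrigin function $\sum_j\big(z_j^2+10(1-\cos2\pi z_j)\big)$ is a multiple of (1), with $x=2\pi z$ and $K=20\pi^2$. Evaluating (4) and (5) gives $\bar s\approx3.35$ and $s_*\approx23.73$.

*Table 1. Smoothing radius for dimension-independent linear convergence. All entries come from the formulas above.*

| Frame | Status | Radius for (1), as $K\to\infty$ | Benchmark, in $z$ units |
|---|---|---|---|
| Coordinate axes | sufficient | $\sqrt{2\log K}$ | $0.44$ |
| Fresh Haar frame at each step | sufficient | $(K/c_0)^{1/3}\sqrt d$ | $0.54\sqrt d$ |
| One Haar frame | sharp | $K^{2/3}\sqrt{d/2}$ | $3.78\sqrt d$ |
| One Haar frame, GH estimator | sharp | $K(\sum p_m^2v_m^2)^{1/2}\sqrt d$ | depends on $M$ |

At $d=2000$, the largest dimension tested by Zhang et al. (2020), the asymptotic threshold for one Haar frame is about $169$. The usual search box has width $10.24$.

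For $s>5.74$ we have $Ka<1$, so the frame-averaged DGS-gradient is the gradient of a strongly convex function. DGS-ES with a fixed frame nevertheless fails to be scalable until the radius is about four times larger. The reason is that $a$ decays like $s^{-3}$, while the residual $b$ decays like $s^{-3/2}$, or only like $s^{-1}$ under GH quadrature.

## 5. Discussion on the limitations of the analysis

Three limitations remain. (a) *Long times below the threshold.* Theorem 3 ii) excludes linear rates that are uniform in $d$. It does not exclude convergence after a number of iterations that grows with $d$. The critical case $s=s_*$ is also not treated. (b) *Adaptive variants.* We keep the radius and learning rate constant, so line search and the triggered perturbations of Zhang et al. (2020) are not covered. Proposition 1 suggests redrawing the frame regularly, without waiting for a small gradient. (c) *Other objectives.* Theorem 1 holds for general odd nonlinearities, but the long-time analysis uses the specific form of the Rastrigin function.
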